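# Local Search for Block Designs Attains the Ramanujan Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a block design problem, treatments with prescribed replications are arranged in blocks of size $k$ so as to make the information matrix $C$ large. The standard heuristic is the interchange algorithm, a form of Fedorov's exchange method that preserves replications. Known guarantees for exchange methods approach the optimum only as the number of observations per parameter grows. We prove sharp guarantees at constant replication.

For a modified determinant objective, every local optimum satisfies $\lambda_{\min}(C)>(\sqrt{(r-1)(k-1)}-1)^2/k$, where $r$ is the least replication. This is the Ramanujan bound, and we reach it in deterministic polynomial time. With equal replications, the output is asymptotically optimal for all of Kiefer's criteria at once.

The same local search gives two theorems about graphs. Every graphical degree sequence with minimum degree $\delta\ge3$ has a simple realization with algebraic connectivity greater than $\delta-2\sqrt{\delta-1}$. One-sided Ramanujan coverings of every degree, over every connected base graph, can be found in deterministic polynomial time. This makes the theorem of Hall, Puder and Sawin constructive. The proofs use no interlacing polynomials.

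**Keywords:** Optimal Design, Block Design, Fedorov Exchange, Local Search, Ramanujan Graphs, Graph Coverings.

## 1. Introduction

Block designs are used to compare many treatments when experimental units come in small homogeneous groups (see Bailey and Cameron, 2011). There are $v$ treatments and $b$ blocks of size $k$, and treatment $a$ is used $r_a$ times. A design is *binary* if no block repeats a treatment, and *equireplicate* if all $r_a$ are equal. Its *Levi graph* is the bipartite incidence graph of treatments and blocks. If $N$ is the $v\times b$ incidence matrix, the information matrix is

$$C=\operatorname{diag}(r_a)-\tfrac1kNN^\top .$$

We always regard $C$ as an operator on $\mathbf 1^\perp$. With unit noise, the estimated difference between treatments $a$ and $c$ has variance $(e_a-e_c)^\top C^{-1}(e_a-e_c)$. The usual objectives are the following.

**D-DESIGN:** maximize $\det(C)^{1/(v-1)}$.

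**A-DESIGN and MV-DESIGN:** minimize the average, respectively the largest, variance of a difference.

**E-DESIGN:** maximize $\lambda_{\min}(C)$.

Kiefer's criteria $\Phi_p(C)=(\frac1{v-1}\operatorname{tr}C^{-p})^{1/p}$ give the D-, A- and E-objectives at $p=0,1,\infty$.

In practice, designs are found by the *interchange algorithm* (Jones and Eccleston, 1980), which swaps two treatments between two blocks while the objective improves. Madan, Singh, Tantipongpipat and Xie (2019) gave the first approximation guarantees for Fedorov's exchange method, in the setting where only the total number of observations is prescribed. Their ratios tend to one as the number of observations per parameter grows. Block designs, however, often have many treatments and only two to four replicates.

In this sparse regime the benchmark comes from an infinite tree. Throughout, let $r,k\ge2$ satisfy $q:=(r-1)(k-1)\ge2$, and put

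$$\mu_{r,k}=\frac{(\sqrt q-1)^2}{k}=r-\frac{(\sqrt{r-1}+\sqrt{k-1})^2}{k}.$$

For fixed $r$ and $k$, every equireplicate design has $\lambda_{\min}(C)\le\mu_{r,k}+o(1)$ as $v\to\infty$ (Feng and Li, 1996). Such a design reaches $\mu_{r,k}$ exactly when its Levi graph is *Ramanujan*, meaning that its second eigenvalue is at most $\sqrt{r-1}+\sqrt{k-1}$. An exchange algorithm that attains the benchmark must therefore construct Ramanujan graphs. We show that one does.

### 1.1. Our Results and Contributions

Our algorithm uses the classical moves with a modified determinant objective. The design may buy additional direct comparisons at a fixed price. For the right prices, we prove that a local optimum buys nothing and is Ramanujan.

**Theorem 1** *Given a binary design with block size $k$ and all replications at least $r$, the modified local search finds, in deterministic polynomial time, a binary design with the same block size and replications and with $\lambda_{\min}(C)>\mu_{r,k}$.*

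There is no condition on the size of the design, and the exponent of the running time does not depend on $r$ or $k$. In particular, we can construct a simple $(r,k)$-biregular Ramanujan graph whenever a simple $(r,k)$-biregular graph of the required size exists.

In the next two theorems, efficiency is measured against the best equireplicate design with the same $v,r,k$, binary or not.

**Theorem 2** *Fix $r$ and $k$, and let $v\to\infty$. On equireplicate inputs, the design of Theorem 1 has $\Phi_p$-efficiency $1-o(1)$ for every $p\in[0,\infty]$.*

For three of the objectives, the classical algorithm needs no modification.

**Theorem 3** *Take a connected binary design with block size $k$ and all replications at least $r$. Suppose that no interchange keeping it binary multiplies $\det C$ by more than $1+\eta$. Then every difference of treatments has variance at most*

$$V^\star+3\eta,\qquad\text{where } V^\star=\frac2r+\frac2{q-1}.$$

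*If all replications equal $r$ and $\eta\le1/(rv)$, its D-, A- and MV-efficiencies are $1-O(\log v/v)$, with an absolute constant.*

**Prescribed degrees.** The algebraic connectivity of a graph is its second smallest Laplacian eigenvalue. Up to a factor of two, it is the E-objective for blocks of size two.

**Theorem 4** *Every graphical degree sequence with minimum degree $\delta\ge3$ has a simple realization with algebraic connectivity greater than $\delta-2\sqrt{\delta-1}$. One can be found in deterministic polynomial time.*

By the Alon–Boppana bound, no larger function of $\delta$ is possible.

**Coverings.** A vertex partition $V_1,\dots,V_m$ is *equitable* with quotient matrix $B$ if every vertex of $V_i$ has exactly $B_{ij}$ edges to $V_j$. The *new eigenvalues* are the adjacency eigenvalues on the functions that sum to zero on each class. For irreducible $B$, let $T_B$ be the tree in which a vertex of type $i$ has $B_{ij}$ neighbors of type $j$. Let $\rho$ be its spectral radius. Multigraphs are given as lists of edges.

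**Theorem 5** *Let $G$ be a loopless multigraph with an equitable partition and irreducible quotient matrix $B$. In deterministic polynomial time one can find a loopless multigraph with the same partition and quotient matrix whose new eigenvalues are all at most $\rho$. It is simple if $G$ is simple.*

*Consequently, given a connected multigraph $F$, with loops allowed, and any $\ell\ge2$, one can find an $\ell$-covering of $F$ whose new eigenvalues are at most the spectral radius of the universal cover of $F$. The time is polynomial in $\ell$ and the size of $F$.*

For bipartite $F$ the new spectrum is symmetric, so the covering is Ramanujan on both sides. For non-bipartite graphs we make no claim about the least eigenvalue.

**Approximate Local Search:** The bounds of Theorems 1 and 4 hold at every exact local optimum. To obtain polynomial time we accept only improvements of inverse polynomial size, and this costs nothing in the eigenvalue bounds. Unlike the algorithms of Madan et al., the modified search solves a concave maximization problem to evaluate its objective.

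### 1.2. Related Work

**Exchange algorithms.** For D-DESIGN, Madan et al. (2019) derive a determinant inequality from each exchange and sum these inequalities to bound the largest variance. We follow that plan, summing over the switches at a pair of vertices of largest variance. Lau and Zhou (2022) extended the analysis to a smoothed E-objective under a condition number assumption. Searching with an auxiliary objective is called non-oblivious local search (Khanna et al., 1998). Shifting a matrix to create a spectral barrier is familiar from Batson, Spielman and Srivastava (2012). Donetti, Hurtado and Muñoz (2005) observed numerically that rewiring produces excellent expanders.

**Existence of Ramanujan coverings.** Marcus, Spielman and Srivastava (2015) proved that one-sided Ramanujan 2-coverings exist. Hall, Puder and Sawin (2018) extended this to every $\ell$, except for irregular base graphs with loops. Both proofs use interlacing polynomials and give no polynomial time algorithm. Theorem 5 supplies an algorithm and includes the missing case.

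**Algorithms for Ramanujan graphs.** Marcus, Spielman and Srivastava (2018) obtained regular bipartite Ramanujan multigraphs of all sizes, and Cohen (2016) made this constructive. Gribinski and Marcus (2021) treat biregular multigraphs in which one degree divides the other, with a running time exponent that depends on the degrees.

For 2-coverings of a bipartite graph of maximum degree $\Delta$, the bound $2\sqrt{\Delta-1}$ was recently made algorithmic by Jadbabaie, Saberi and Sra (2026), using randomness, and deterministically by Xu (2026). Theorem 5 allows every covering degree and attains the radius of the universal cover. Wang, Lau and Zhou (2026) construct near-Ramanujan coverings when the vertex degree is at least polylogarithmic. OpenAI (2026) constructs two-sided non-bipartite Ramanujan graphs for each fixed degree and all sufficiently large even orders. That result is incomparable with ours.

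**Other ideas used.** Theorem 4 is a spectral counterpart of Edmonds' (1964) theorem on edge-connected realizations of degree sequences. Switching at a most distant pair recalls the girth argument of Erdős and Sachs (1963). Our prices solve Aomoto's (1991) equations for the Green function of a tree. These equations also underlie the norm formulas of Lehner (1999) and Garza-Vargas and Kulkarni (2023).

### 1.3. Organization

Section 2 presents the local search and proves Theorem 4, its shortest application. Section 3 proves Theorems 1 and 3, and Section 4 proves Theorem 5. Appendix A analyzes the running time, Appendix B treats Green functions, and Appendix C proves Theorem 2.

## 2. Local Search with a Priced Determinant

### 2.1. Local Search Algorithm

Let $G$ be a loopless multigraph on $n$ vertices, with adjacency matrix $A$ and maximum degree $\Delta\ge2$. Its vertices are partitioned into classes $V_1,\dots,V_m$. A *contrast* is a vector $x=e_a-e_c$ with $a\ne c$ in one class. When contrasts serve as indices, we identify $x$ with $-x$.

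Let $x=e_a-e_c$ and $z=e_u-e_w$ be contrasts on four distinct vertices, with $A_{au}>A_{cu}$ and $A_{cw}>A_{aw}$. The corresponding *switch* replaces edges $au,cw$ by $aw,cu$, so that

$$A\ \longmapsto\ A-xz^\top-zx^\top .$$

A switch preserves the number of edges from each vertex to each class, and it keeps a simple graph simple.

Let $H_0$ be the span of the contrasts. Fix a subspace $H\supseteq H_0$ and a diagonal matrix $\Lambda$. Let $K_G$ be the operator on $H$ with quadratic form $f^\top(\Lambda-A)f$. Our goal is to make $K_G$ positive definite. We assume that $f^\top K_Gf\ge2\|f\|^2$ for $f\in H\cap H_0^\perp$. This assumption is unaffected by switches, and it is vacuous when $H=H_0$.

Give each class a *price* $\gamma_i>0$, and write $\gamma_x=\gamma_i$ for a contrast $x$ in $V_i$. For weights $y_x\ge0$, put $Y=\sum_xy_xxx^\top$. Define

$$\Psi(G)=\max\Big\{\log\det(K_G+Y)-\sum_x\gamma_xy_x\ :\ y\ge0,\ K_G+Y\succ0\Big\}.\tag{1}$$

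Determinants and inverses are taken on $H$. Appendix A shows that the maximum is attained.

**Algorithm 1** Local search with a priced determinant

> **Input:** $G$, its partition, $H$, $\Lambda$, prices $\gamma_i$, and $\eta\ge0$.
>
> **while** some switch gives $G'$ with $\Psi(G')>\Psi(G)+\log(1+\eta)$ **do** $G\leftarrow G'$.
>
> **Return** $G$.

We call a graph that admits no such switch an *$\eta$-local optimum*.

### 2.2. Analysis of Local Optima

**Notation:**

- $M=K_G+Y$ and $W=M^{-1}$.
- A contrast $x$ is *tight* if $x^\top Wx=\gamma_x$.
- $\omega_{ij}=\sqrt{1+\gamma_i\gamma_j}-1$ and $\omega^\eta_{ij}=\sqrt{1+\eta+\gamma_i\gamma_j}-1$. Thus $\omega^\eta_{ij}\le\omega_{ij}+\eta/2$.
- $\eta_0=1/(n^3\Delta)$.

We call the pair $(G,y)$ *$\eta$-stable* if $M\succ0$ and the following two conditions hold.

**(S1)** Every contrast satisfies $x^\top Wx\le\gamma_x$, with equality if $y_x>0$.

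**(S2)** With $y$ held fixed, no switch multiplies $\det M$ by more than $1+\eta$.

**Lemma 6** *If $G$ is an $\eta$-local optimum and $y$ attains (1), then $(G,y)$ is $\eta$-stable.*

The next theorem reduces each application to a single inequality.

**Theorem 7** *Let $(G,y)$ be $\eta$-stable, with $0\le\eta\le\eta_0$. Suppose that every tight contrast $x$, with $\varphi=Wx$, satisfies*

$$\varphi^\top(\Lambda-A)x\ge2-\Delta\eta.\tag{2}$$

*Then $K_G\succ0$, and $x^\top K_G^{-1}x\le(1+1/n)\gamma_x$ for every contrast $x$. If $\eta=0$, then $y=0$.*

Both the theorem and its applications rest on the following properties of a tight contrast.

**Lemma 8** *Let $(G,y)$ be $\eta$-stable. Let $x=e_a-e_c$ be a tight contrast in $V_i$, and put $\varphi=Wx$.*

1. *We have $\varphi(a)-\varphi(c)=\gamma_i$, and $\varphi(c)\le\varphi(u)\le\varphi(a)$ for all $u\in V_i$.*
2. *We have $\varphi^\top(\Lambda-A)x\le2-2\gamma_iy_x$.*
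3. *Suppose that $a$ and $c$ each have at least $s$ edges to $V_j$. Then $s$ of these edges $au$ can be matched with $s$ of these edges $cw$ so that $\varphi(u)-\varphi(w)\le\omega_{ij}^\eta$ in each pair.*

We first deduce the theorem, and then return to the two lemmas.

**Proof** [Theorem 7] If $y_x>0$, then $x$ is tight. Comparing (2) with Lemma 8(2) gives $\gamma_xy_x\le\Delta\eta/2$. In particular, $y=0$ when $\eta=0$. There are at most $n^2/2$ contrasts, so

$$\operatorname{tr}(WY)=\sum_x\gamma_xy_x\le\frac{n^2\Delta\eta}4\le\frac1{4n}.$$

Since $Y\succeq0$, we have $Y\preceq\operatorname{tr}(WY)\,M$. Hence $K_G=M-Y\succeq(1-\frac1{4n})M\succ0$. Inverting and using (S1) gives the variance bound. ∎

**Proof** [Lemma 6] The derivative of the objective in (1) with respect to $y_x$ is $x^\top Wx-\gamma_x$. This gives (S1).

A switch changes $M$ to $M'=M+xz^\top+zx^\top$. The two quadratic forms agree on the hyperplane $x^\perp$, so $M'$ has at most one nonpositive eigenvalue. If $\det M'>(1+\eta)\det M$, it follows that $M'\succ0$. Then $y$ is feasible for the new graph $G'$, and $\Psi(G')>\Psi(G)+\log(1+\eta)$. This contradicts local optimality. ∎

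**Proof** [Lemma 8] *Part 1.* Tightness says that $\varphi(a)-\varphi(c)=\gamma_i$. For $u\in V_i$, Cauchy–Schwarz and (S1) give

$$\varphi(u)-\varphi(c)=(e_u-e_c)^\top Wx\le\gamma_i .$$

Hence $\varphi(u)\le\varphi(a)$. The lower bound follows by symmetry.

*Part 2.* Since $x,\varphi\in H$,

$$2=x^\top WMx=\varphi^\top(\Lambda-A)x+\varphi^\top Yx .$$

Write $y_{au}$ for the weight of $e_a-e_u$. Then

$$\varphi^\top Yx=\sum_{u\in V_i\setminus\{a\}}y_{au}\big(\varphi(a)-\varphi(u)\big)+\sum_{u\in V_i\setminus\{c\}}y_{cu}\big(\varphi(u)-\varphi(c)\big).$$

Every term is nonnegative by Part 1. The pair $\{a,c\}$ contributes $\gamma_iy_x$ to each sum.

*Part 3.* For a switch with contrasts $x$ and $z=e_u-e_w$, the matrix determinant lemma and (S2) give

$$\frac{\det(M+xz^\top+zx^\top)}{\det M}=(1+x^\top Wz)^2-(x^\top Wx)(z^\top Wz)\le1+\eta .$$

If $u,w\in V_j$, then (S1) yields

$$\varphi(u)-\varphi(w)=x^\top Wz\le\omega^\eta_{ij}.\tag{3}$$

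We build the matching in three steps.

- If $j=i$, match each copy of the edge $ac$ with itself. Here $(u,w)=(c,a)$, and the difference is $-\gamma_i$.
- For each $u\in V_j\setminus\{a,c\}$, match $\min(A_{au},A_{cu})$ copies of $au$ with copies of $cu$. Here the difference is zero.
- Every remaining edge $au$ has $A_{au}>A_{cu}$, and every remaining edge $cw$ has $A_{cw}>A_{aw}$. Any two such edges have four distinct endpoints and define a switch. Match them arbitrarily until one side is exhausted, and apply (3).

This produces at least $s$ pairs, of which we keep $s$. ∎

The running time is controlled by the following lemma, proved in Appendix A.

**Lemma 9** *Suppose the data are rational, and let $\kappa=\|\Lambda\|+\Delta$. Starting from $G$, an $\eta_0$-local optimum can be reached by switches in deterministic time polynomial in the input length and $\max(0,-\Psi(G))$. Moreover, $\Psi(G)\ge-n(\kappa^2+\kappa+1)\max_i\gamma_i$.*

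### 2.3. Graphs with Prescribed Degrees

**Proof** [Theorem 4] Start from any simple realization, for example the one given by the Havel–Hakimi algorithm. Use a single class and $H=H_0=\mathbf1^\perp$. Choose $\Lambda$ so that $\Lambda-A=L-\mu I$, where $L$ is the Laplacian. Set

$$\mu=\delta-2\sqrt{\delta-1},\qquad\gamma=\frac{2\sqrt{\delta-1}}{\delta-2}.$$

Then $\omega=2/(\delta-2)$, and we obtain the *price equation*

$$(\delta-\mu)\gamma=2+\delta\omega.\tag{4}$$

Let $G$ be an $\eta$-local optimum with $\eta\le\eta_0$, and apply Lemma 6. For a tight contrast $x=e_a-e_c$,

$$\varphi^\top Lx=\sum_{u\sim a}\big(\varphi(a)-\varphi(u)\big)+\sum_{w\sim c}\big(\varphi(w)-\varphi(c)\big).\tag{5}$$

All terms are nonnegative by Lemma 8(1). By Lemma 8(3), there are $\delta$ disjoint pairs of terms, each with sum at least $\gamma-\omega^\eta$. Therefore

$$\varphi^\top(L-\mu I)x\ge(\delta-\mu)\gamma-\delta\omega-\delta\eta/2=2-\delta\eta/2 .$$

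This proves (2). Theorem 7 now gives $L\succ\mu I$ on $\mathbf1^\perp$.

Since $\eta+\Delta\eta/2\le\Delta\eta$, the argument needs (4) only up to an additive error $\eta$. For $\eta=\eta_0$ we may therefore replace $\gamma$ and $\mu$ by rationals of $O(\log n)$ bits, rounding $\mu$ upward. The price is bounded and $\kappa=O(n)$, so Lemma 9 gives polynomial time. ∎

## 3. Local Search for Block Designs

We apply Section 2 to the Levi graph. The class $V_1$ consists of the treatments and $V_2$ of the blocks. Switches are exactly the interchanges that keep the design binary. Let $L$ be the Laplacian of the Levi graph, and let $I_1$ be the coordinate projection onto $V_1$. Take

$$H=\Big\{f:\sum_{a\in V_1}f(a)=0\Big\},\qquad\Lambda-A=L-\mu I_1 .$$

The space $H\cap H_0^\perp$ is spanned by the indicator of $V_2$. On it the form equals $k\|f\|^2$, so the assumption of Section 2.1 holds.

The block of $K_G$ indexed by $V_2$ is $kI$, and its Schur complement is $C-\mu I$. Thus $\det K_G=k^b\det(C-\mu I)$, and $K_G\succ0$ if and only if $C\succ\mu I$. In that case $x^\top K_G^{-1}x=x^\top(C-\mu I)^{-1}x$ for every treatment contrast $x$.

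Theorems 1 and 3 both follow from the next lemma, which is proved in Section 3.3.

**Lemma 10** *Let $(G,y)$ be $\eta$-stable, let $x$ be tight, and put $\varphi=Wx$. Then*

$$\varphi^\top(\Lambda-A)x\ge\begin{cases}(r-\mu)\gamma_1-r\,\omega_{12}^\eta&\text{for a treatment contrast,}\\ k\gamma_2-k\,\omega_{12}^\eta&\text{for a block contrast.}\end{cases}$$

### 3.1. Modified Local Search for E-DESIGN

**Proof** [Theorem 1] Put $t=q^{-1/2}$ and $\mu=\mu_{r,k}$, and choose

$$\gamma_1=\frac{2kt}{(1-t)(1+(k-1)t)},\qquad\gamma_2=\frac{2(1+(k-1)t)}{k(1-t)}.$$

Then $\gamma_1\gamma_2=4t/(1-t)^2$, so $\omega_{12}=2t/(1-t)$. We also have

$$r-\mu=\frac{(1+(r-1)t)(1+(k-1)t)}{kt}.$$

Substitution gives the price equations

$$(r-\mu)\gamma_1=2+r\omega_{12},\qquad k\gamma_2=2+k\omega_{12}.\tag{6}$$

By Lemmas 6 and 10, every $\eta$-local optimum with $\eta\le\eta_0$ satisfies (2). This remains true if (6) holds only up to an additive error $\eta$. Theorem 7 gives $C\succ\mu I$.

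For the algorithm, take $\eta=\eta_0$ and round the parameters to $O(\log n)$ bits, with $\mu$ rounded upward. Both prices are at most $2/(1-t)<7$, so Lemma 9 gives polynomial time. ∎

For use in Appendix C, note that the output also satisfies

$$x^\top(C-\mu_{r,k}I)^{-1}x\le\gamma_1+O(1/n)\qquad\text{for every treatment contrast }x.\tag{7}$$

### 3.2. Unmodified Local Search for D-, A- and MV-DESIGN

For an equireplicate design, let $P$ be the restriction of $NN^\top/(rk)$ to $\mathbf1^\perp$. Then $C=r(I-P)$ and $0\preceq P\preceq I$. Put

$$m_j=\frac{\operatorname{tr}P^j}{v-1},\qquad\xi=\frac{(\sqrt{r-1}+\sqrt{k-1})^2}{rk}.$$

Let $p_j$ be the probability that simple random walk on the $(r,k)$-biregular tree, started at a treatment vertex, is at its starting point after $2j$ steps.

**Lemma 11** *We have $\sum_{j\ge0}p_j=rV^\star/2$. Every equireplicate design satisfies $m_j\ge p_j-\frac1{v-1}$ and*

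$$\sum_{j\ge0}(p_j-m_j)_+\le\varepsilon_v,$$

*where $\varepsilon_v=O(\log v/v)$ depends only on $v$.*

**Proof** [Theorem 3] Take $\mu=0$ and $y=0$. Connectedness gives $K_G\succ0$. Define $\gamma_i$ to be the largest value of $x^\top K_G^{-1}x$ over contrasts in $V_i$. Then $(G,0)$ is $\eta$-stable, and each class contains a tight contrast.

Write $\omega=\omega_{12}^\eta$. Lemmas 8(2) and 10 give $\gamma_1\le2/r+\omega$ and $\gamma_2\le2/k+\omega$. Hence

$$\omega(2+\omega)=\eta+\gamma_1\gamma_2\le\eta+\Big(\frac2r+\omega\Big)\Big(\frac2k+\omega\Big).$$

The quadratic terms cancel. Since $1-\frac1r-\frac1k=\frac{q-1}{rk}\ge\frac16$, we obtain $\omega\le\frac2{q-1}+3\eta$. Thus $\gamma_1\le V^\star+3\eta$, which is the first claim.

Now consider equireplicate designs. The average variance of a difference is

$$\frac{2\operatorname{tr}C^{-1}}{v-1}=\frac2r\sum_{j\ge0}m_j .$$

By Lemma 11 and $V^\star\ge2/r$, this is at least $(1-\varepsilon_v)V^\star$ for every design. At the local optimum, even the largest variance is at most $(1+\frac3{2v})V^\star$. This proves the A- and MV-bounds.

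For D-DESIGN, we use

$$\frac{\log\det C}{v-1}=\log r-\sum_{j\ge1}\frac{m_j}j .$$

Every design has $\sum_{j\ge1}(m_j-p_j)/j\ge-\varepsilon_v$. At the local optimum, the variance bound gives $\sum_{j\ge0}(m_j-p_j)\le\frac3{2v}$. Together with Lemma 11, this implies

$$\sum_{j\ge1}\frac{m_j-p_j}j\le\sum_{j\ge0}(m_j-p_j)_+\le\varepsilon_v+\frac3{2v}.$$

The D-efficiency is therefore at least $\exp(-2\varepsilon_v-\frac3{2v})$. ∎

By the matrix-tree theorem, $\det C$ is a fixed multiple of the number of spanning trees of the Levi graph. That number is at most $2^{bk}$. From any connected start, $O(bk/\eta)$ interchanges therefore reach a design as in Theorem 3, for $0<\eta\le1$.

### 3.3. Proofs of the Lemmas

**Proof** [Lemma 10] Let $x=e_a-e_c$. Identity (5) holds for the Levi graph.

If $a$ and $c$ are blocks, both have degree $k$ and $I_1x=0$. Lemma 8(3) then matches all the terms of (5), which gives the second bound.

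Suppose that $a$ and $c$ are treatments. We claim that $\varphi(c)\le\varphi(u)\le\varphi(a)$ for every block $u$ as well. Since $e_u\in H$, we have $e_u^\top M\varphi=e_u^\top x=0$. That is,

$$\sum_{a'\sim u}\big(\varphi(u)-\varphi(a')\big)+\sum_{w\in V_2\setminus\{u\}}y_{uw}\big(\varphi(u)-\varphi(w)\big)=0 .$$

Choose the block $u$ at which $\varphi$ is largest. The second sum is nonnegative, so $\varphi(u)$ is at most the average of $\varphi$ over the treatments in $u$. By Lemma 8(1), this average is at most $\varphi(a)$. The lower bound is symmetric, and the claim follows.

All terms of (5) are thus nonnegative. Keeping the $r$ pairs supplied by Lemma 8(3) gives $\varphi^\top Lx\ge r(\gamma_1-\omega^\eta_{12})$. Finally, $\varphi^\top I_1x=\gamma_1$. ∎

**Proof** [Lemma 11] The expected number of visits to the starting vertex is its degree times its resistance to infinity. Adding the resistances of successive levels of the tree gives

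$$\sum_jp_j=\Big(1+\frac1{k-1}\Big)\frac q{q-1}=\frac{rV^\star}2 .$$

Closed walks from a vertex of the tree project to distinct closed walks in the Levi graph, even if that graph has parallel edges. Hence $1+\operatorname{tr}P^j\ge vp_j$, which implies $m_j\ge p_j-\frac1{v-1}$.

The tree has spectral radius $\sqrt{r-1}+\sqrt{k-1}$, so $p_j\le\xi^j$. Also,

$$1-\xi=(1-q^{-1/2})^2\frac q{rk}\ge\frac{(1-2^{-1/2})^2}4>\frac1{50}.$$

Since $m_j\ge0$, we may take $\varepsilon_v=\sum_{j\ge0}\min\{(49/50)^j,\frac1{v-1}\}$. ∎

## 4. Local Search for Ramanujan Coverings

Let $G$ and $B$ be as in Theorem 5. Every component of $G$ has universal cover $T_B$. If $G$ is a forest, its components are copies of $T_B$, and there is nothing to prove. We therefore assume that $T_B$ is infinite, and also that $H_0\ne\{0\}$.

For $\lambda>\rho$, let $g_i=g_i(\lambda)$ be the diagonal entry of $(\lambda I-A_{T_B})^{-1}$ at a vertex of type $i$. Write $g_{\max}=\max_ig_i$. We use the following facts, proved in Appendix B.

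**Lemma 12** *Let $\rho<\lambda\le3\Delta$.*

1. *The prices $\gamma_i=2g_i$ satisfy $\lambda\gamma_i=2+\sum_jB_{ij}\omega_{ij}$.*
2. *We have $1/\lambda\le g_i\le1/(\lambda-\rho)$. If $\lambda-\rho\le1$, then also $g_{\max}\le(3\Delta)^{2n}(\lambda-\rho)^{-1/2}$.*
3. *The number $\rho$ can be computed to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$. For rational $\lambda$, the same holds for the $g_i$, with an additional polynomial dependence on $|\log(\lambda-\rho)|$.*

**Proof** [Theorem 5] *One phase.* Fix $\lambda\in(\rho,3\Delta]$. Take $H=H_0$, $\Lambda=\lambda I$ and $\eta=\eta_0$. Choose rational prices $\gamma_i\in[g_i,4g_i]$ that satisfy Lemma 12(1) up to an additive error $\eta$.

Let $G$ be an $\eta$-local optimum, and let $x=e_a-e_c$ be a tight contrast in $V_i$. Both $a$ and $c$ have exactly $B_{ij}$ edges to $V_j$. Lemma 8(3) therefore matches all their edges, and

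$$\varphi^\top(\lambda I-A)x=\lambda\gamma_i-\sum_{u\sim a}\varphi(u)+\sum_{w\sim c}\varphi(w)\ge\lambda\gamma_i-\sum_jB_{ij}\omega^\eta_{ij}\ge2-\Delta\eta .$$

Thus Theorem 7 applies. The sum of $xx^\top/|V_i|$ over the contrasts in $V_i$ is the projection onto their span. Consequently,

$$\operatorname{tr}K_G^{-1}\le\Big(1+\frac1n\Big)\sum_i\frac{|V_i|-1}2\gamma_i\le2n\,g_{\max}.$$

The largest new eigenvalue therefore satisfies

$$\lambda_{\rm new}(G)\le\lambda-\frac1{2n\,g_{\max}(\lambda)}\le\lambda-\frac{\lambda-\rho}{2n}.\tag{8}$$

*Reaching $\rho$.* Prices can be exponentially large near $\rho$, so we lower $\lambda$ gradually. Put $\epsilon_*=(2n)^{-2}(3\Delta)^{-4n}$, and compute a rational $\rho'\in[\rho,\rho+\epsilon_*/2]$. For $s=0,1,\dots$, run one phase at

$$\lambda_s=\rho'+\Delta\Big(1-\frac1{4n}\Big)^s,$$

starting from the previous output. Stop after the first phase with $\lambda_s-\rho'\le\epsilon_*/2$. There are $O(n^2\log(n\Delta))$ phases, and $\epsilon_s:=\lambda_s-\rho\ge\epsilon_*/4$ throughout. In particular, all prices can be computed in polynomial time.

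At the start of phase $0$, we have $K_G\succeq I$. Since $\lambda_s-\lambda_{s+1}\le\epsilon_s/(4n)$, inequality (8) gives $K_G\succeq\frac{\epsilon_s}{4n}I$ at the start of phase $s+1$. Taking $y=0$ in (1) shows that every phase starts with $\Psi(G)\ge-n\log(16n/\epsilon_*)$. By Lemma 9, every phase takes polynomial time.

In the last phase, $\epsilon_s\le\epsilon_*$. Lemma 12(2) then gives

$$\frac1{2n\,g_{\max}}\ge\sqrt{\epsilon_*\epsilon_s}\ge\epsilon_s .$$

The first inequality of (8) now yields $\lambda_{\rm new}(G)\le\rho$.

*Coverings.* Start with a loopless $\ell$-covering of $F$, obtained by labeling every edge with a cyclic permutation of length $\ell$. Its fibers form an equitable partition. The quotient $B$ is the adjacency matrix of $F$, with each loop counted twice, and $T_B$ is the universal cover of $F$.

Apply the first part of the theorem. Between distinct fibers, the output is a $B_{ij}$-regular bipartite multigraph, which splits into perfect matchings by König's theorem. Within a fiber it is regular of even degree $B_{ii}$, so it splits into 2-factors by Petersen's theorem. Both decompositions can be computed in polynomial time, and together they exhibit the output as an $\ell$-covering of $F$. ∎

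## Appendix A. Approximate Local Search

**Proof** [Lemma 9] *Bounds on the objective.* Let $\psi(y)$ be the objective in (1), and put $h=\kappa^2+\kappa+1$. Set $y^0_x=h/|V_i|$ for contrasts in $V_i$. The resulting $Y$ is $h$ times the projection onto $H_0$. Write $f\in H$ as $f_0+f_1$, with $f_0\in H_0$ and $f_1\perp H_0$. Since $\|K_G\|\le\kappa$,

$$f^\top(K_G+Y-I)f\ge\kappa^2\|f_0\|^2-2\kappa\|f_0\|\|f_1\|+\|f_1\|^2\ge0 .$$

Thus $y^0$ is feasible, and $\psi(y^0)\ge-nh\max_i\gamma_i$.

Write $\gamma_{\min}=\min_i\gamma_i$. Every feasible $y$ satisfies

$$\psi(y)\le n\log(\kappa+2\|y\|_1)-\gamma_{\min}\|y\|_1\le n\log(\kappa+2n/\gamma_{\min}).\tag{9}$$

Hence $\psi\to-\infty$ as $y\to\infty$. The same happens when $y$ stays bounded and $K_G+Y$ becomes singular. The maximum in (1) is therefore attained.

*Evaluating the objective.* Below, "poly" denotes a polynomial in the input length. By (9), every maximizer has norm at most $2^{\rm poly}$. On the unit cube with lower corner $y^0$, we have $K_G+Y\succeq I$ and $\psi\ge-2^{\rm poly}$. Shrinking this cube toward a maximizer and using concavity, we see that the $\epsilon$-optimal points contain a ball of radius $\epsilon2^{-\rm poly}$.

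At a rational point, exact rational arithmetic supplies either a hyperplane separating it from the feasible set or the gradient of $\psi$. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) therefore evaluates $\Psi$ to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

*The search.* Let $\eta=\eta_0$. Evaluate $\Psi$ to accuracy $\eta/16$ at the current graph and at each of its at most $n^4$ neighbors. Make a switch whenever the computed gain exceeds $\eta/4$.

Each accepted switch has true gain greater than $\eta/8$, so (9) bounds the number of switches as claimed. At termination, every true gain is at most $3\eta/8\le\log(1+\eta)$. The output is an $\eta$-local optimum. ∎

## Appendix B. Proofs from Section 4

**Proof** [Lemma 12] Let $R=(\lambda I-A_{T_B})^{-1}$. Suppose $B_{ij}>0$, and delete an edge joining vertices of types $i$ and $j$. Let $\theta_{ij}>0$ be the diagonal resolvent entry at the type $j$ endpoint, computed in its own component. Schur complementation gives the standard identities

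$$\frac1{\theta_{ij}}=\lambda-\sum_l(B_{jl}-\mathbf1_{l=i})\theta_{jl},\qquad\frac1{g_i}=\lambda-\sum_jB_{ij}\theta_{ij}.\tag{10}$$

It also shows that $R(u,w)$ equals $R(u,u)$ times the product of the $\theta$'s along the path from $u$ to $w$.

*Part 1.* Put $t_{ij}=\theta_{ij}\theta_{ji}$. By (10), $1/g_j=(1-t_{ij})/\theta_{ij}$, so $t_{ij}<1$. With $s_{ij}=t_{ij}/(1-t_{ij})$, we obtain

$$g_i\theta_{ij}=s_{ij},\qquad g_ig_j=s_{ij}(1+s_{ij}),\qquad\lambda g_i=1+\sum_jB_{ij}s_{ij}.\tag{11}$$

For $\gamma_i=2g_i$, the middle identity says that $\omega_{ij}=2s_{ij}$. The last identity is then the claim.

*Part 2.* The first two bounds follow from (10) and $\|R\|\le1/(\lambda-\rho)$. For adjacent types, (11) gives

$$\lambda g_i\ge1+s_{ij}\ge\sqrt{g_ig_j}.$$

Hence $g_j\le\lambda^2g_i$. By irreducibility, $g_{\max}\le(3\Delta)^{2n}g_{\min}$, where $g_{\min}=\min_ig_i$.

It remains to show that $g_{\min}\le(\lambda-\rho)^{-1/2}$, and we may assume $g_{\min}>1$. Every edge has $t_{ij}=1-1/(1+s_{ij})\ge1-1/g_{\min}$. The tree is infinite, so it contains a ray $u_0,u_1,\dots$. Applying the path formula in both directions gives

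$$R(u_0,u_l)^2\ge R(u_0,u_0)\,g_{\min}(1-1/g_{\min})^l .$$

Summing over $l$, we obtain the required bound:

$$R(u_0,u_0)\,g_{\min}^2\le R^2(u_0,u_0)\le\frac{R(u_0,u_0)}{\lambda-\rho}.$$

*Part 3.* Consider the convex set of pairs $(\lambda,\theta)$, with $\lambda\le3\Delta$ and $\theta>0$, defined by

$$\frac1{\theta_{ij}}+\sum_l(B_{jl}-\mathbf1_{l=i})\theta_{jl}\le\lambda,\qquad\sum_jB_{ij}\theta_{ij}\le\lambda .\tag{12}$$

Given a feasible pair, root the tree and let $f(u)$ be the product of the $\theta$'s on the path from the root to $u$. Then $f>0$ and $A_{T_B}f\le\lambda f$. The Schur test gives $\rho\le\lambda$. Conversely, for $\lambda>\rho$, the true values $\theta(\lambda)$ are feasible by (10). Thus $\rho$ is the infimum of $\lambda$ over (12).

Now fix $\lambda>\rho$. Iterating the first equation of (10) from $\theta=0$ produces the resolvent entries of branches truncated at increasing depth. By the expansion of the resolvent in walks, these increase to $\theta(\lambda)$. By induction, they never exceed any feasible $\theta$. Every feasible point therefore dominates $\theta(\lambda)$ coordinatewise. A feasible $\epsilon$-minimizer of $\sum\theta_{ij}$ is then within $\epsilon$ of $\theta(\lambda)$ in every coordinate.

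Both programs are bounded, because $\theta_{ij}\in[1/(3\Delta),3\Delta]$. For fixed $\lambda$, the point $\theta((\lambda+\rho)/2)$ has slack at least $(\lambda-\rho)/2$ in every constraint. The feasible set thus contains a ball of radius $(\lambda-\rho)/\mathrm{poly}(\Delta)$. Taking $\lambda=2\Delta$ gives a ball of radius $1/\mathrm{poly}(\Delta)$ for the program in which $\lambda$ varies.

The ellipsoid method solves both programs in the stated time. Finally, (10) recovers $g_i$ to the required accuracy, since $1/g_i\ge\lambda-\rho$. ∎

## Appendix C. Optimality for All of Kiefer's Criteria

**Proof** [Theorem 2] We use the notation of Section 3.2. On the biregular tree, (10) and (11) give

$$\lambda^2t_{12}=(1+(r-1)t_{12})(1+(k-1)t_{12}),\qquad\sum_{j\ge0}p_j\Big(\frac{rk}{\lambda^2}\Big)^j=\lambda g_1=1+\frac{rt_{12}}{1-t_{12}}.$$

As $\lambda\downarrow\sqrt{r-1}+\sqrt{k-1}$, both roots of the first equation tend to $t=q^{-1/2}$. Monotone convergence and (6) yield

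$$\sum_{j\ge0}p_j\xi^{-j}=1+\frac{rt}{1-t}=\frac{(r-\mu_{r,k})\gamma_1}2 ,$$

where $\gamma_1$ is the price from Section 3.1.

For the output of Theorem 1, we have $C-\mu_{r,k}I=r(\xi I-P)\succ0$ and $r-\mu_{r,k}=r\xi$. Averaging (7) over all pairs of treatments gives

$$\sum_{j\ge0}m_j\xi^{-j}\le\sum_{j\ge0}p_j\xi^{-j}+o(1).$$

By Lemma 11, $\liminf m_j\ge p_j$ for each $j$. All terms are nonnegative, so Fatou's lemma forces $m_j\to p_j$ for each $j$.

Let $f(s)=\sum_jc_js^j$ be either $-\log(1-s)$ or $(1-s)^{-p}$ with $0<p<\infty$. In both cases $c_j\ge0$. The output satisfies $m_j\le\xi^j$, so dominated convergence gives

$$\frac{\operatorname{tr}f(P)}{v-1}\longrightarrow\sum_jc_jp_j .$$

For any other sequence of equireplicate designs, Lemma 11 and Fatou's lemma show that the lower limit is at least $\sum_jc_jp_j$. This proves the theorem for finite $p$.

For $p=\infty$, every design has $\|P\|\ge m_j^{1/j}$, while $p_j^{1/j}\to\xi$. By Lemma 11, every equireplicate design therefore has $\lambda_{\min}(C)\le\mu_{r,k}+o(1)$. Theorem 1 attains this value. ∎
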